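\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\ramp}[3]{[#1]_{#2}^{#3}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}

\title{Cordial Equilibria: Existence, Efficiency and PPA-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents with correlated data that each broadcast an $m$-dimensional linear embedding of a $d$-dimensional input and train only on their own loss. Shitrit and Bistritz formulated this as a game, and proved convergence for a decorrelated version of it under an alignment assumption. We analyze the game itself on general correlated data. Approximate pure Nash equilibria always exist, and exact ones exist generically. Every equilibrium aggregates information: if the tasks span $r$ dimensions, the total error is at most the sum of the $r$ largest eigenvalues of the error covariance of any local estimators. Our main theorem determines the complexity of reaching an equilibrium for every fixed $d>m$. The problem is PPA-complete when $d-m$ is odd and PPAD-complete when $d-m$ is even. Hence, unless these classes coincide, least squares agents with two features each already play a game that is harder than all normal-form games. The hardness holds at constant accuracy, with arbitrarily weak correlations, and on data for which the decorrelated algorithm reaches zero loss.
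\end{abstract}

\noindent\textbf{Keywords:} Distributed Training, Collaborative Learning, Game Theory, Equilibrium Computation, Information Aggregation

\section{Introduction}

Models that are deployed side by side see different parts of the same world. They can help each other cheaply by exchanging short embeddings of their inputs. The simplest way to train such a network is for every agent to treat the embeddings it receives as constants and to minimize its own loss. No labels, gradients or parameters then leave a device.

\citet{SB} call this cordial learning (CL). They observe that it is a game, since an agent that changes its embedding changes what everyone else can learn. For linear models they prove convergence to the optimal loss, with two provisos. First, the directions that an agent finds useful on its own must include all those that others need from it. Second, each agent \emph{residualizes} its incoming messages by subtracting their correlation with its own input. Residualization takes the strategic part out of the game, because the best embedding of an agent becomes the one it would have learned alone. Their neural network experiments, on the other hand, use the raw embeddings.

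Our goal is to understand the game with raw embeddings on general correlated data. Agents that keep improving their own losses can only stop at a Nash equilibrium. We answer the three basic questions about these equilibria.

\textbf{Existence:} The strategy sets are not compact and the best responses are discontinuous, so the usual existence theorems do not apply. Indeed, an exact equilibrium can fail to exist. We show that pure $\varepsilon$-equilibria always exist, and that exact ones exist for almost all labels.

\textbf{Efficiency:} No agent tries to be helpful, yet every equilibrium pools information across related tasks. For sensors that can each estimate a function of an $r$-dimensional environment up to independent noise, the \emph{sum} of all errors is $O(r)$, however many agents there are. With residualization, the same sum can grow linearly with the number of agents.

\textbf{Complexity:} Our main result classifies the difficulty of finding an equilibrium. The answer depends only on the parity of the number $d-m$ of dimensions that an embedding discards. The problem is PPAD-complete if this number is even and PPA-complete if it is odd. The odd case includes two features and one label per agent, which is the format of the linear simulations of \citet{SB}.

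The odd case is unexpected. Each loss is a convex quadratic in the agent's own parameters. With compact convex strategy sets, such a game would lie in PPAD, the class of Brouwer's theorem. PPA is the class of the Borsuk--Ulam theorem, and it is believed to be strictly larger. The explanation is that a listener can rescale what it hears, so it only cares about the \emph{subspace} on which a speaker reports. When $d-m$ is odd, the space of these choices is twisted like a M\"obius band. We show that the twist of a single agent suffices to encode every problem in PPA.

\section{Previous Work}

The game we study is due to \citet{SB}. Their analysis concerns the residualized losses, and it does not address the equilibria of the original ones. Essentially the same parametrization appears in the DANSE algorithm for sensor networks \citep{BM}. There, sequential best responses reach the centralized estimators when the targets of all nodes span one common $m$-dimensional space. We allow arbitrary targets.

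A recent line of work studies agents that pass predictions along a directed acyclic graph \citep{KRR,Bateni}. Those agents share one label and train once, in order. In CL the labels differ and information flows in cycles, which is why equilibria arise.

Computing approximate Nash equilibria is PPAD-complete for normal-form games \citep{DGP,CDT} and for concave games with compact strategy sets \citep{PVZ}. For games on bounded-degree graphs this holds at constant accuracy \citep{Rub}. The best-known natural PPA-complete problems come from fair division \citep{FG,DFHMppa}. \citet{Grigni} and \citet{Deng} showed that Sperner-type problems on non-orientable spaces are PPA-complete, and the idea of reversing a path by sending it around a twist comes from that work. Those problems are specified by Boolean circuits, whereas ours is specified by a covariance matrix. Our reduction also adapts the path embedding of \citet{HPV} and the purification and sorting technique of \citet{DFHMpure}.

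Fixed points over subspaces are familiar from the theory of incomplete markets. Equilibria there can fail to exist \citep{Hart}, but exist generically \citep{DS,HLM,HMM}. \citet{Momi} and \citet{Pred} found that an index formula and an orientation are available when the number of missing markets is even. Our existence proof and orientation lemma carry these topological ideas over to CL. The main new work is to show that weakly correlated regression agents of fixed dimension realize the full computational difficulty that this topology permits.

\section{Problem Formulation}

There are $N$ agents. Agent $i$ observes $X_i\in\R^d$ and predicts $Y_i\in\R^m$, where $1\le m<d$. All variables have zero mean. The stacked input $X$ has a positive definite covariance $\Sigma$ with identity diagonal blocks. We write
\begin{equation}
Y_i=A_iX_i+\sum_{j\ne i}B^i_jX_j+\nu_i=\Theta_iX+\nu_i ,
\end{equation}
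where $\nu_i$ is uncorrelated with $X$. Every square-integrable label has such a decomposition. Only second moments matter below, so $X_i$ may be any whitened feature vector. Norms are Euclidean or Frobenius unless stated otherwise.

Agent $i$ chooses an embedding $M_i\in\R^{m\times d}$ and coordination layers $\Lambda^i_j\in\R^{m\times m}$ for $j\ne i$. It broadcasts $M_iX_i$. Its prediction and its loss are
\begin{equation}\label{eq:loss}
\hat Y_i=M_iX_i+\sum_{j\ne i}\Lambda^i_jM_jX_j=W_iX,\qquad L_i=\mathbb E\|Y_i-\hat Y_i\|^2 .
\end{equation}
This is the game in Equation (6) of \citet{SB}.

Residualization replaces $X_j$ in the prediction of agent $i$ by $X_j-\Cov(X_j,X_i)X_i$. The best embedding is then $A_i^*=A_i+\sum_{j\ne i}B^i_j\Cov(X_j,X_i)$, whatever the others do. The residualized algorithm converges to the centralized loss under the following condition. We never need it for our positive results, but our hard instances satisfy it.

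\begin{assum}[\citealp{SB}]\label{as:align}
For all $i\ne j$ there is a matrix $\Lambda_j^{i*}$ such that $B^i_j=\Lambda_j^{i*}A_j^*$.
\end{assum}

\subsection{The Equilibrium Problem}

The \emph{regret} of an agent is the largest decrease of its loss \eqref{eq:loss} that it can achieve by changing its own parameters. An \emph{$\varepsilon$-equilibrium} is a choice of all parameters in which every regret is at most $\varepsilon$. It is \emph{exact} if $\varepsilon=0$. The problem $\textsc{Cordial}(d,m)$ asks for a rational $\varepsilon$-equilibrium, given rational $\Sigma,\Theta_1,\ldots,\Theta_N$ and $\varepsilon>0$, all written in binary.

The class PPA consists of the search problems that reduce to the following one. Given a graph of maximum degree two, described by a circuit, and one endpoint of a path, find another endpoint. The subclass PPAD is obtained when the paths are directed \citep{Pap}. The two classes differ relative to an oracle \citep{Beame}. We use two complete problems.

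\textsc{Lonely} is PPA-complete \citep{Beame}. Given a circuit for an involution $\iota_0$ of $\{0,1\}^n$ with $\iota_0(0)=0$, it asks for another fixed point.

\textsc{Pure-Circuit} is PPAD-complete \citep{DFHMpure}. Its input is a possibly cyclic circuit of NOR and PURIFY gates in which each node is the output of exactly one gate. It asks for values in $\{0,1,\bot\}$ that obey the following rules. A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output is a bit, and both equal the input if the input is a bit.

\section{Cordial Equilibria and Performance}

We start with existence. Appendix~\ref{app:examples} gives a two-agent game with no exact equilibrium, so neither qualification in the next theorem can be removed.

\begin{thm}\label{thm:exist}
Every cordial game has an $\varepsilon$-equilibrium for every $\varepsilon>0$. For any $\Sigma$ and $\{B^i_j\}$, it has an exact equilibrium for Lebesgue-almost every $(A_1,\ldots,A_N)$.
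\end{thm}

The next theorem explains why equilibria are worth finding. Suppose that each agent uses a local estimator, and let $K$ be the covariance of all their errors. Without communication the total error is $\Tr K$, a sum of $Nm$ eigenvalues. At an equilibrium, at most $r$ of them remain. This holds for all local estimators at once, including ones that no agent has learned.

\begin{thm}\label{thm:eff}
Let $T_1,\ldots,T_N$ be square-integrable targets such that each $Y_i-T_i$ is uncorrelated with $X$, and let $r$ be the rank of their joint covariance. For any matrices $G_i\in\R^{m\times d}$, let $K$ be the covariance of the stacked errors $T_i-G_iX_i$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Then every $\varepsilon$-equilibrium satisfies
\[
\sum_{i=1}^N\mathbb E\|T_i-\hat Y_i\|^2\le\lambda_1+\cdots+\lambda_r+2\sqrt{\varepsilon N\Tr K}+2\varepsilon N .
\]
\end{thm}

For example, let the $T_i$ be arbitrary linear functions of a shared $r$-dimensional environment. Suppose that each agent can estimate its own target with mean squared error at most $s$, and that the errors of different agents are uncorrelated. Then the total error at any exact equilibrium is at most $rs$. Appendix~\ref{app:examples} shows that the residualized algorithm can have total error $\Omega(N)$ in this situation.

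Our main theorem determines how hard it is to reach an equilibrium.

\begin{thm}\label{thm:main}
Fix $d>m\ge1$. The problem $\textsc{Cordial}(d,m)$ is PPA-complete if $d-m$ is odd, and PPAD-complete if $d-m$ is even.

Moreover, there are constants $C,\delta_0>0$ such that, for every fixed rational $\delta\in(0,\delta_0]$, the hardness holds with $\varepsilon=\delta^4$ on games with all of the following properties.
\begin{enumerate}
\item The inputs are Gaussian with $\Sigma=(I+\delta E)\otimes I_d$, where $E$ is the adjacency matrix of a graph of maximum degree at most $C$.
\item The labels are noiseless, $\|\Theta_i\|\le C$ for all $i$, and Assumption~\ref{as:align} holds.
\item An exact equilibrium exists, and in every $\varepsilon$-equilibrium all the matrices $M_i$ and $\Lambda^i_j$ have norm at most $C/\delta$.
\end{enumerate}
\end{thm}

The theorem applies to every training rule, including centralized ones that know the distribution. Unless PPAD is tractable, no choice of step sizes or time scales makes all regrets small in polynomial time. By the second property, the residualized algorithm converges to zero loss on the very same data. Residualization is therefore essential to the tractability found by \citet{SB}. The first property shows that arbitrarily weak correlation causes the difficulty, whereas for uncorrelated inputs $M_i=A_i$ is always a best response. The third shows that the difficulty does not come from equilibria that escape to infinity.

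Giving every agent an independent dummy feature changes the parity of $d-m$. This is no contradiction. An agent can mix the dummy feature into its message as noise, so an equilibrium of the padded game need not give one of the original game.

\section{Equilibrium Analysis}

This section develops the lemmas behind our results. The theorems are deduced from them in Appendices~\ref{app:first} and~\ref{app:main}.

Let $P(M)$ be the orthogonal projector onto the row space of $M$, with $P(0)=0$. For a tuple of projectors $\bP=(P_1,\ldots,P_N)$, let $\Pi_i$ be the block diagonal matrix with $I$ in block $i$ and $P_j$ in each block $j\ne i$. Define
\begin{equation}\label{eq:br}
W_i^*(\bP)=\Theta_i\Sigma\Pi_i\,(\Pi_i\Sigma\Pi_i+I-\Pi_i)^{-1},
\end{equation}
and let $F_i(\bP)\in\R^{m\times d}$ be its $i$-th block. The inverted matrix is at least $\lambda_{\min}(\Sigma)I$. Hence $F_i$ is smooth in $\bP$, and its norm and Lipschitz constant are at most exponential in a polynomial of the input size. The first lemma identifies $F_i$ as the best response.

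\begin{lem}\label{lem:br}
Let $P_j=P(M_j)$ for all $j$. The regret of agent $i$ is at least $\lambda_{\min}(\Sigma)\|W_i-W_i^*(\bP)\|^2$, and hence at least $\lambda_{\min}(\Sigma)\|M_i-F_i(\bP)\|^2$. There are coordination layers, obtained by solving linear equations, for which it equals $\|M_i-F_i(\bP)\|^2$.
\end{lem}
\begin{proof}
Agent $i$ can realize exactly those $W_i$ with $W_i\Pi_i=W_i$. Up to a constant, its loss is $\Tr\big((W_i-\Theta_i)\Sigma(W_i-\Theta_i)^T\big)$. The matrix \eqref{eq:br} is realizable and satisfies the normal equations $(W_i^*-\Theta_i)\Sigma\Pi_i=0$. The regret is therefore $\Tr\big((W_i-W_i^*)\Sigma(W_i-W_i^*)^T\big)$, which gives the lower bounds. For the last claim, choose $\Lambda^i_j$ so that $\Lambda^i_jM_j$ is the $j$-th block of $W_i^*$, and use $\Sigma_{ii}=I$.
\end{proof}

The projector $P(M)$ jumps when $M$ loses rank. To remove the jump, we record an $m$-dimensional subspace along with the embedding:
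\[
\mathcal M=\{(P,M):\ P\text{ is an orthogonal projector of rank }m,\ MP=M,\ \|M\|\le1\}.
\]
The parity of $d-m$ enters through this space.

\begin{lem}\label{lem:orient}
The space $\mathcal M$ is a compact manifold of dimension $md$ with boundary $\{\|M\|=1\}$. It is orientable if $d-m$ is even.
\end{lem}
\begin{proof}
It is the unit ball bundle of a vector bundle over the Grassmannian. After a permutation of the columns, each point can be written as
\begin{equation}\label{eq:chart}
P=P([I\ \ Z]),\qquad M=S\,[I\ \ Z],\qquad S\in\R^{m\times m},\quad Z\in\R^{m\times(d-m)} .
\end{equation}
The coordinates $(S,Z)$ form an atlas. The map $(S,Z)\mapsto M$ has Jacobian determinant $\pm(\det S)^{d-m}$, with a sign that is constant on each chart. If $d-m$ is even, we orient each chart so that this determinant is nonnegative. The transition maps then preserve orientation on the dense set where $M$ has rank $m$, and hence everywhere.
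\end{proof}

We find an equilibrium by deforming a trivial equation on $\mathcal M^N$ into the best response equation and following its solution. An orientation of $\mathcal M$ gives the resulting path a direction. The proof is in Appendix~\ref{app:path}.

\begin{lem}\label{lem:path}
Every game has an $\varepsilon$-equilibrium for every $\varepsilon>0$, and has projectors $P_1,\ldots,P_N$ of rank $m$ with $F_i(\bP)P_i=F_i(\bP)$ for all $i$. The problem $\textsc{Cordial}(d,m)$ is in PPA, and it is in PPAD if $d-m$ is even.
\end{lem}

We turn to hardness. Let $p=d-m+1\ge2$. An \emph{analog circuit} has variables $y_k\in[0,1]$, each with a rule $y_k\approx g_k(\text{inputs})$. A gate $g_k$ is a continuous function from a cube $[-1,1]^h$ to $[0,1]$, and cycles are allowed. The circuit may also contain one \emph{twist node}. This node has a state $u\in\R^p$ and the output
\[
q=P(u^T)e_1,
\]
which is the projection of $e_1$ onto the span of $u$. Its rule is $u\approx$ a rational affine function of $q$ and of some variables. The inputs of a gate are variables or coordinates of $q$.

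An \emph{$\eta$-solution} satisfies every rule with error at most $\eta$. A family of circuits is \emph{bounded} if its gates and affine functions come from a fixed finite set and its fan-out is bounded. The next lemma, proved in Appendix~\ref{app:sim}, shows that cordial agents can simulate such circuits.

\begin{lem}\label{lem:sim}
For every bounded family and every $\eta>0$ there are $C,\delta_0>0$ with the following property. For each rational $\delta\in(0,\delta_0]$, a circuit in the family can be converted in polynomial time into a game with properties 1 and 2 of Theorem~\ref{thm:main}. Every $\delta^4$-equilibrium of this game yields an $\eta$-solution whose variables can be computed in polynomial time. If there is no twist node, or if $\|u\|\ge1/2$ in this solution, then all $M_i$ and $\Lambda^i_j$ have norm at most $C/\delta$.
\end{lem}

The last lemma encodes \textsc{Lonely} as a vector field. It differs from an ordinary Brouwer problem in one coordinate only. That coordinate runs around a circle, and its component of the field changes sign after a full turn. We write $\ramp{z}{a}{b}=\min\{1,\max\{0,(z-a)/(b-a)\}\}$ for a ramp, and we fix $\gamma=10^{-3}$.

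\begin{lem}\label{lem:field}
Given an instance of \textsc{Lonely} on $n$ bits, let $\ell=2n+2$. There is a polynomial-time computable map $\Psi=(\Psi_1,\ldots,\Psi_\ell,\Psi_\theta)$ on $[0,1]^\ell\times[-\frac32,\frac32]$ with the following properties. It is Lipschitz in the maximum norm with an absolute constant, $|\Psi_\theta|\le\frac32$, and
\begin{equation}\label{eq:twist}
\Psi_k(y,-\tfrac32)=\Psi_k(y,\tfrac32)\quad(k\le\ell),\qquad \Psi_\theta(y,-\tfrac32)=-\Psi_\theta(y,\tfrac32).
\end{equation}
Suppose that at a point $(y,\theta)$, for all $k\le\ell$,
\begin{equation}\label{eq:sol}
|\Psi_\theta|\le\gamma,\qquad \Psi_k>\gamma\ \Rightarrow\ y_k\ge1-\gamma,\qquad \Psi_k<-\gamma\ \Rightarrow\ y_k\le\gamma .
\end{equation}
Then $|\theta|\le\gamma$, and rounding $(y_1,\ldots,y_n)$ gives a solution of the instance.
\end{lem}
\begin{proof}
All distances in this proof are in the maximum norm.

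\emph{The graph.} Let $\iota_1$ be the involution that flips the last bit. Consider points
\[
x=(z,z',b,\theta)\in[0,1]^n\times[0,1]^n\times[0,1]\times\R/3\Z .
\]
We represent $\theta$ in $[-\frac32,\frac32]$ and call $\theta=\pm\frac32$ the \emph{seam}. We build a graph $\Gamma$ from unit edges between integer points. For each $z\in\{0,1\}^n$ it has an edge directed from $(z,z,0,0)$ to $(z,z,1,0)$. For each $b\in\{0,1\}$ and each pair $z<z'$ with $z'=\iota_b(z)$, it has the path
\[
(z,z,b,0),\ (z,z,b,1),\ \ldots,\ (z,z',b,1),\ (z,z',b,-1),\ \ldots,\ (z',z',b,-1),\ (z',z',b,0).
\]
Along the dots, the differing bits change one at a time from left to right. The edge from $\theta=1$ to $\theta=-1$ crosses the seam. If $b=1$, we direct both halves of the path toward the seam. If $b=0$, we direct both away from it.

A vertex of such a path displays $b$ and one member of the pair, in a position determined by $\theta$. Hence the paths are disjoint, and the directed edges at any integer point can be listed in polynomial time. Every vertex has one incoming and one outgoing edge, except for the vertices $(z,z,0,0)$ with $\iota_0(z)=z$. These have only an outgoing edge, and we call them \emph{ends}. The origin is an end.

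Disjoint edges are at distance at least $1$. Thus two points of $\Gamma$ at distance less than $1$ are joined in $\Gamma$ by an arc of length at most twice their distance. Also, the endpoints of an arc of length $1/4$ are at distance at least $1/8$.

\emph{The field.} Let $\rho(x)$ be the distance from $x$ to $\Gamma$. Let $\psi$ act on each coordinate by sending $[j-\frac1{10},j+\frac1{10}]$ to the integer $j$ and interpolating linearly in between. It is $\frac54$-Lipschitz and moves points by at most $\frac1{10}$. A point within $\frac1{10}$ of an edge is mapped onto that edge.

We add a coordinate $a\in[0,1]$ and set $y=(z,z',b,a)$. Define
\[
c(a)=\tfrac14-\tfrac12\ramp{a}{1/6}{1/3},\qquad
\kappa(x,a)=\max\big\{\ramp{a}{2/3}{5/6},\ \ramp{\rho(x)}{1/20}{1/10}\big\}.
\]
If $\rho(x)\le\frac1{10}$, let $\omega(x,a)$ be the point reached by walking a distance $|c(a)|$ along $\Gamma$ from $\psi(x)$. The walk starts forward if $c(a)>0$ and backward if $c(a)<0$. It continues straight through the seam, and it stops early if it meets an end. At $\theta=\pm\frac32$ we use the direction of the half edge on the corresponding side. The $x$-components and the $a$-component of $\Psi$ are
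\begin{equation}\label{eq:field}
\Psi^x=(1-\kappa)(\omega-x)-\kappa x,\qquad
\Psi^a=a-\tfrac32+\ramp{\rho(x)}{0}{1/40}+\ramp{\,\|x\|_\infty}{0}{1/40}.
\end{equation}
The $\theta$-component of $\omega-x$ is its representative of least absolute value. Where $\omega$ is undefined, $\kappa=1$.

At the seam, the two half edges have opposite directions. So the $\theta$-components of $\omega-x$ and of $x$ change sign there, and nothing else changes. This gives \eqref{eq:twist}. Two nearby points on the same side of the seam are sent by $\psi$ to the endpoints of a short, consistently directed arc. Their walks end at a distance of at most the length of this arc plus the change in $c$. Hence $\Psi$ is locally Lipschitz with an absolute constant, and so it is Lipschitz on its convex domain. Every edge within $\frac1{10}$ of $x$ contains the integer points nearest to $x$, so $\Psi$ is computable in polynomial time.

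\emph{The solutions.} Suppose that \eqref{eq:sol} holds. For each coordinate $k$ of $(z,z',b)$ we have $y_k+\Psi_k\in[0,1]$. Therefore \eqref{eq:sol} forces $\|\Psi^x\|_\infty\le\gamma$. We use the following observation twice:
\begin{equation}\label{eq:obs}
\kappa=0\ \text{ and }\ a<\tfrac13\quad\Longrightarrow\quad a\le\gamma .
\end{equation}
Indeed, $\kappa=0$ puts $x$ within $\gamma$ of $\omega\in\Gamma$, and so $\Psi^a\le-\frac16+40\gamma<-\gamma$.

First assume $\|x\|_\infty\le\frac1{40}$, so that $\psi(x)$ is the origin. If $a\ge\frac13$, the walk is backward and $\omega$ is the origin. Then $\Psi^x=-x$, so $\rho(x)\le\|x\|_\infty\le\gamma$ and $\Psi^a\le-\frac12+80\gamma<-\gamma$. This forces $a\le\gamma$, a contradiction. If $a<\frac13$, then $\kappa=0$, and \eqref{eq:obs} gives $c(a)=\frac14$. Then $\|\omega\|_\infty=\frac14$, although $\omega$ is within $\gamma$ of $x$. This is again a contradiction.

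Hence $\|x\|_\infty>\frac1{40}$ and $\Psi^a=a-\frac12+\ramp{\rho(x)}{0}{1/40}$. If $\Psi^a>\gamma$, then $a\ge1-\gamma$, so $\kappa=1$ and $\|x\|_\infty\le\gamma$, which is false. So $\Psi^a\le\gamma$. This gives $a\le\frac12+\gamma$ and $\rho(x)<\frac1{40}$, and therefore $\kappa=0$. By \eqref{eq:obs}, $|c(a)|=\frac14$. The distance from $\omega$ to $\psi(x)$ is at most $\gamma+\frac1{10}<\frac18$, so the walk must have stopped early. Thus $\omega$ is an end within $\gamma$ of $x$, and it is not the origin.
\end{proof}

\section{Conclusions}

We analyzed the game that arises when agents exchange raw embeddings and each trains on its own loss. Approximate equilibria always exist, and they aggregate information across related tasks without any alignment assumption. Finding one is PPA-complete or PPAD-complete, according to the parity of $d-m$. This clarifies the role of residualization. It avoids an intractable problem, and it can cost a factor of order $N$ in the total error when the alignment assumption fails.

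Our hardness result concerns the worst case, and we made no attempt to optimize the constant $\delta_0$. It does not conflict with the good behavior of raw embeddings in experiments. It remains open which natural distributions allow gradient training to reach an equilibrium. The complexity of making only the average regret small is also open.

\appendix

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

We use piecewise linear path following \citep{ES}. Let $D=md$, and let $R\ge1$ be a number of polynomial bit length with $\|F_i\|\le R/2$ everywhere.

\emph{Fixed data.} The objects in this step depend only on $d$ and $m$. A compact semialgebraic set has a semialgebraic triangulation \citep[Theorem 9.2.1]{BCR}. So there is a finite complex $\mathcal K$ and a semialgebraic homeomorphism $x\mapsto(P_x,\Phi(x))$ from $|\mathcal K|$ onto $\mathcal M$, defined over the real algebraic numbers. We describe points of $|\mathcal K|$ by barycentric coordinates. A continuous semialgebraic map on a compact set is H\"older continuous, by the \L ojasiewicz inequality. A fixed such map can be evaluated to any number of bits in polynomial time, by bisection on fixed quantifier-free formulas.

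The homeomorphism and its inverse are $C^1$ outside nowhere dense sets. Hence there is a rational point $x^0$, interior to a $D$-simplex, at which $\Phi$ is a local diffeomorphism and $M^0=\Phi(x^0)$ has rank $m$ and norm less than $1/2$. A matrix of rank $m$ determines its projector, so $\Phi-M^0$ vanishes only at $x^0$. In a small ball around $x^0$, use a semialgebraic cutoff to interpolate between $\Phi-M^0$ and a close rational approximation of its linearization at $x^0$. This gives a continuous semialgebraic map $\Phi^0$ with three properties. It vanishes only at $x^0$, it is an invertible rational affine map near $x^0$, and it equals $\Phi-M^0$ on the boundary of $|\mathcal K|$.

\emph{The homotopy.} On the manifold $\Omega=|\mathcal K|^N\times[0,1]$, define $H:\Omega\to\R^{ND}$ by
\[
H_i(x,t)=(1-t)\,\Phi^0(x_i)+t\,\big(\Phi(x_i)-F_i(P_{x_1},\ldots,P_{x_N})/R\big).
\]
If $x_i$ is on the boundary of $|\mathcal K|$, then $\|\Phi(x_i)\|=1$, and so $\|H_i\|\ge1/2$.

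Order the vertices of $\mathcal K$. Cumulative barycentric coordinates identify each $D$-simplex with $\{1\ge z_1\ge\cdots\ge z_D\ge0\}$. Cut each product of $N$ such simplices and $[0,1]$ by the hyperplanes on which a coordinate, or a difference of two coordinates, lies in $2^{-b}\Z$. This is the Freudenthal triangulation, and the cuts agree on shared faces. We obtain a triangulation of $\Omega$ whose simplices have short descriptions and whose adjacent simplices can be computed in polynomial time.

At each vertex, round $H$ to $b$ bits by a fixed procedure. Where $t=0$ and all $x_i$ lie in the affine region of $\Phi^0$, use the exact value instead. Let $\bar H$ be the piecewise linear extension. For any tolerance $\zeta>0$, we get $\|\bar H-H\|\le\zeta$ with $b$ polynomial in the input size and $\log(1/\zeta)$. For small $\zeta$ and large $b$, the map $\bar H$ has no zero with some $x_i$ on the boundary. On $t=0$ its only zero is $(x^0,\ldots,x^0)$, near which it is invertible and affine.

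\emph{The path.} Let $\xi(s)=(s,s^2,\ldots,s^{ND})$. Call an $ND$-simplex a \emph{door} if its image under $\bar H$ contains $\xi(s)$ for all small $s>0$. This is a lexicographic sign test on the inverse of a rational matrix. The curve $\xi$ meets every hyperplane finitely often. Hence, for small $s$, the preimage of $\xi(s)$ in a simplex of dimension $ND+1$ is either empty or a segment that joins the interiors of two facets. Each such simplex therefore has zero or two doors.

Every door contains a zero of $\bar H$. So the boundary of $\Omega$ has exactly one door on $t=0$, which we locate from the affine formula, and all its other doors lie on $t=1$. Join two top-dimensional simplices if they share a door. This graph has maximum degree two and one known endpoint. Any other endpoint yields a rational $x$ with $\bar H(x,1)=0$. Thus such an $x$ exists, and finding it is in PPA.

If $d-m$ is even, Lemma~\ref{lem:orient} gives coherent orientations of the finitely many $D$-simplices of $\mathcal K$. These orient $\Omega$ in a computable way. Direct each segment so that its direction, followed by vectors that $\bar H$ maps to the standard basis, is positively oriented. At a door we may take those vectors tangent to the door, so the directions on its two sides agree. The paths are then directed, and the search is in PPAD.

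\emph{The equilibrium.} Put $P_i=P_{x_i}$ and $M_i=R\,\Phi(x_i)$. Then $M_iP_i=M_i$ and $\|M_i-F_i(\bP)\|\le R\zeta$. Write $(P_i,M_i)$ as in \eqref{eq:chart}, choosing columns with a nearly maximal minor so that the entries of $Z$ are at most $2$ in absolute value. Round $S$ and $Z$ to rational matrices within $\zeta$. Make $S$ invertible by adding one of $m+1$ distinct multiples of $I$ of size at most $\zeta$. The resulting $\tilde M_i$ has rank $m$, with $\tilde M_i-M_i=O(R\zeta)$ and $P(\tilde M_i)-P_i=O(\zeta)$. Since $F_i$ is Lipschitz, a tolerance $\zeta$ of polynomial bit length gives
\[
\|\tilde M_i-F_i(P(\tilde M_1),\ldots,P(\tilde M_N))\|^2\le\varepsilon .
\]
Lemma~\ref{lem:br} supplies coordination layers that complete an $\varepsilon$-equilibrium. Its proof also shows that regrets can be checked in polynomial time.

The existence part of the argument does not require rational data. Letting $\zeta\to0$ and using the compactness of $\mathcal M$ gives projectors with $F_i(\bP)P_i=F_i(\bP)$. \qed

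\section{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

We pass through an intermediate model. In a \emph{line network}, node $i$ has a target $\alpha_i\in\{e_1,\ldots,e_p\}$, a state $u_i\in\R^p$, the output $q_i=P(u_i^T)\alpha_i$, and a rule
\[
u_i\approx c_i+\sum_jC_{ij}q_j .
\]
Outputs always have norm at most $1$. All networks below have bounded degrees and take their coefficients from a fixed finite set of rationals. Implied constants never depend on the size of the circuit.

\emph{Step 1: From circuits to line networks.} The twist node is already a node of this kind. Let $\phi(z)=z^2/(1+z^2)$. Consider a node with target $e_1$ and rule $u\approx ze_1+e_2$, where $z$ is an affine function of other outputs. If the rule holds within a small $\eta_1$, the first coordinate of its output is $\phi(z)+O(\eta_1)$. This coordinate always lies in $[0,1]$.

For a gate $g$, let $g'=(1-\eta/8)g$ and $\chi=\sqrt{g'/(1-g')}$, so that $\phi(\chi)=g'$. We may assume $\eta\le1$. Finite sums $\sum_lc_l\phi(a_l^Ty+b_l)$ are dense in the continuous functions on a cube, because $\phi$ is continuous and is not a polynomial \citep{LLPS}. Choose such a sum, with rational coefficients, within $\eta/8$ of $\chi$. Use one node for each term, and one more node to apply the $1$-Lipschitz function $\phi$ to the sum. The first output coordinate of this last node represents the variable. There are finitely many gate types, so for a small constant $\eta_1$, every $\eta_1$-solution of the network gives an $(\eta/2)$-solution of the circuit.

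\emph{Step 2: Scalar weights.} We next arrange that every rule has the form
\begin{equation}\label{eq:scalar}
u_i\approx\alpha_i+\sum_{j\ne i}\mu_{ij}q_j,\qquad \mu_{ij}\in\mathbb Q .
\end{equation}
Let $s$ be a small rational and consider $s^2$-solutions. A node with target $e_a$ and rule $u\approx e_a$ outputs $e_a+O(s^2)$. Private nodes of this kind let us add any fixed vector to any rule, with error $O(s^2)$.

Let $a\ne b$, and let $z$ be a bounded vector. A node with target $e_b$ and rule $u\approx e_a+sz$ has the output
\[
q=\frac{u_b\,u}{\|u\|^2}=s\,z_b\,e_a+O(s^2).
\]
Thus $q/s=e_ae_b^Tz+O(s)$. Two such relays in series implement $e_be_b^T$ in the same way. Expand each $C_{ij}$ in matrix units and use private relays for each term. This removes all matrix weights and self-loops, with error $O(s)$ in each rule. We fix $s$ so that this error is at most $\eta_1$. In every $s^2$-solution, each node other than the twist node has $\|u_i\|\ge1/2$.

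\emph{Step 3: The game.} Use one agent per node. Let $E_{ij}=1$ if $\mu_{ij}\ne0$ or $\mu_{ji}\ne0$, and let $E_{ij}=0$ otherwise. Let $X$ be Gaussian with $\Sigma=(I+\delta E)\otimes I_d$. For small $\delta$, the eigenvalues of $\Sigma$ lie in $[\frac12,\frac32]$. Identify $\R^p$ with the first $p$ coordinates of $\R^d$. The labels are
\[
Y_{i,1}=\delta\Big(\alpha_i+\sum_{j\neq i}\mu_{ij}\alpha_j\Big)^TX_i-\sum_{j\ne i}\mu_{ij}\alpha_j^TX_j,\qquad
Y_{i,k+1}=X_{i,p+k}\quad(1\le k<m).
\]
The first row of $A_i^*$ is $\delta\alpha_i^T$. Hence $B^i_j=-(\mu_{ij}/\delta)\,e_1e_1^TA_j^*$, and Assumption~\ref{as:align} holds. This gives properties 1 and 2.

Consider a $\delta^4$-equilibrium, let $P_j=P(M_j)$, and fix an agent $i$. Let $w$ and $\beta$ be the first rows of $W_i^*$ and $\Theta_i$, written as columns with blocks $w_j$ and $\beta_j$. The vector $w$ is the projection of $\beta$ in the inner product defined by $\Sigma$, so $\|w\|\le\sqrt3\|\beta\|=O(1)$. The normal equations $\Pi_i\Sigma(w-\beta)=0$, together with $\Pi_iw=w$, give
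\[
w-\Pi_i\beta=-\delta\,\Pi_i(E\otimes I_d)(w-\beta)=O(\delta).
\]
So $w_j=-\mu_{ij}P_j\alpha_j+O(\delta)$ for $j\ne i$. Block $i$ of the normal equations reads $w_i+\delta\sum_jE_{ij}w_j=\delta\alpha_i$. The other rows of $W_i^*$ equal those of $\Theta_i$, since those labels are functions of $X_i$.

By Lemma~\ref{lem:br}, $\|W_i-W_i^*\|\le\sqrt2\,\delta^2$. Write the first row of $M_i$ as $\delta r_i^T$. It follows that
\begin{equation}\label{eq:row}
r_i=\alpha_i+\sum_{j\ne i}\mu_{ij}P_j\alpha_j+O(\delta),
\end{equation}
and that row $k+1$ of $M_i$ is $e_{p+k}^T+O(\delta^2)$.

Choose an orthogonal matrix $O_i=I+O(\delta^2)$ that maps the span of these last $m-1$ rows onto the orthogonal complement of $\R^p$. Let $u_i$ be the projection of $O_ir_i$ onto $\R^p$, and let $q_i=P(u_i^T)\alpha_i$. Then $O_i$ maps the row space of $M_i$ onto $\operatorname{span}(u_i)\oplus(\R^p)^\perp$. Therefore $P_i\alpha_i=q_i+O(\delta^2)$, including when $u_i=0$. Projecting \eqref{eq:row} onto $\R^p$ shows that \eqref{eq:scalar} holds with error $O(\delta)$. For small $\delta$ this is an $s^2$-solution.

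If node $i$ represents a circuit variable, we read that variable as $e_1^TP(M_i)e_1\in[0,1]$. This number is computable exactly, and it differs from the first coordinate of $q_i$ by $O(\delta^2)$. The gates are uniformly continuous, so we obtain an $\eta$-solution for small $\delta$.

Finally, suppose that $\|u_j\|\ge1/2$ for every node $j$. The first row of $M_j$ has norm $O(\delta)$ and lies at distance at least $\delta/2$ from the span of the other rows, which are nearly orthonormal. So the smallest singular value of $M_j$ is $\Omega(\delta)$. Since $M_i$ and $\Lambda^i_jM_j$ are blocks of $W_i=O(1)$, all these parameter matrices have norm $O(1/\delta)$. \qed

\section{Two Examples}\label{app:examples}

\emph{No exact equilibrium.} Let $N=2$, $d=2$, $m=1$ and $\Cov(X_1,X_2)=I/2$. Let $Y_1=2X_{2,1}$ and $Y_2=X_{2,1}-2X_{1,1}$. The best linear estimate of $X_j$ from $X_i$ and $P_jX_j$ is $P_jX_j+\frac12(I-P_j)X_i$. So an exact equilibrium must satisfy
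\[
M_1=e_1^T(I-P(M_2)),\qquad M_2=e_1^TP(M_1).
\]
If $M_2=0$, then $M_1=e_1^T$, and so $M_2=e_1^T$, a contradiction. If $M_2\ne0$, then $P(M_2)=P(M_1)$. Hence $M_1=M_1P(M_1)=0$, and so $M_2=0$, again a contradiction.

\emph{The cost of residualization.} Let $Z_1,Z_2$ and all $\xi_{i,k}$ be independent standard Gaussians. Let
\[
X_i=\Big(\frac{Z_1+\xi_{i,1}}{\sqrt2},\ \frac{Z_2+\sqrt2\,\xi_{i,2}}{\sqrt3}\Big)^T,\qquad Y_i=T_i=Z_1+Z_2 .
\]
With $G_i=(\sqrt2,\sqrt3)$ we have $K=3I$ and $r=1$. By Theorem~\ref{thm:eff}, the total loss at any $\varepsilon$-equilibrium is at most $3+O(N\sqrt\varepsilon)$ for $\varepsilon\le1$. With residualization, agent $j$ learns to send $A_j^*X_j$, which is $Z_1/2+Z_2/3$ plus private noise. The loss of agent $i$ is then at least the variance of $Z_1+Z_2$ given $X_i$ and $Z_1/2+Z_2/3$. This is a positive constant, so the total loss is $\Omega(N)$.

\section{Proofs of Theorems~\ref{thm:exist} and~\ref{thm:eff}}\label{app:first}

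\begin{proof}[Proof of Theorem~\ref{thm:exist}]
The first claim is part of Lemma~\ref{lem:path}. That lemma also gives pairs $(P_i,M_i)$ with $M_i=F_i(\bP)$ and $M_iP_i=M_i$. If every $M_i$ has rank $m$, then $P(M_i)=P_i$, and Lemma~\ref{lem:br} gives an exact equilibrium.

Agent $i$ can always reproduce the term $A_iX_i$. Hence $F_i(\bP)=A_i+\tilde F_i(\bP)$, where $\tilde F_i$ does not depend on $A_1,\ldots,A_N$. The tuples $(P_i,M_i)_i$ with $M_iP_i=M_i$ form a manifold of dimension $Nmd$. By \eqref{eq:chart}, those in which some $M_i$ has rank less than $m$ form a null set. Its image in $\R^{Nmd}$ under the smooth map $(M_i-\tilde F_i(\bP))_i$ is also null. For $(A_1,\ldots,A_N)$ outside this image, all the $M_i$ have rank $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
We use norms and inner products in $L^2$, and apply projections coordinate by coordinate. Let $U$ be the span of all message coordinates, and let $V_i$ be the span of the coordinates of $X_i$. Define
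\[
a_i=T_i-\Proj_UT_i,\qquad a_i'=T_i-\Proj_{U+V_i}T_i,\qquad n_i=T_i-G_iX_i,\qquad \ell_i=\|T_i-\hat Y_i\|^2 .
\]
The loss $L_i$ differs from $\ell_i$ by a constant, and a best response attains $\|a_i'\|^2$. The key point is that the coordinates of $\hat Y_i$ lie in $U$, since an agent uses its input only through the embedding it broadcasts. Therefore
\[
\|a_i\|^2\le\ell_i\le\|a_i'\|^2+\varepsilon,\qquad \|a_i-a_i'\|^2=\|a_i\|^2-\|a_i'\|^2\le\varepsilon .
\]
The coordinates of all the $a_i$ lie in one space $\mathcal E$ of dimension at most $r$. Since $a_i'$ is orthogonal to $U+V_i$,
\[
\ell_i-\varepsilon\le\|a_i'\|^2=\langle a_i',n_i\rangle\le\langle a_i,n_i\rangle+\sqrt\varepsilon\,\|n_i\|
\le\tfrac12\ell_i+\tfrac12\|\Proj_{\mathcal E}n_i\|^2+\sqrt\varepsilon\,\|n_i\| .
\]
So $\ell_i\le\|\Proj_{\mathcal E}n_i\|^2+2\sqrt\varepsilon\|n_i\|+2\varepsilon$. Now sum over $i$. The Gram matrix of the coordinates of the $n_i$ is $K$, so Ky Fan's maximum principle gives $\sum_i\|\Proj_{\mathcal E}n_i\|^2\le\lambda_1+\cdots+\lambda_r$. The Cauchy--Schwarz inequality gives $\sum_i\|n_i\|\le\sqrt{N\Tr K}$.
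\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Membership is Lemma~\ref{lem:path}. For hardness we build bounded families of analog circuits and apply Lemma~\ref{lem:sim}.

\emph{Logic gates.} Let $\eta\le1/10$. Call a variable \emph{pure} if it is within $\eta$ of $0$ or $1$, and call that bit its value. Define COPY, NOT, AND and OR by applying $\ramp{\,\cdot\,}{1/3}{2/3}$ to $y$, $1-y$, $\min(y,y')$ and $\max(y,y')$, respectively. In an $\eta$-solution, these gates give correct pure outputs on pure inputs. In addition, AND outputs a pure $0$ if either input is a pure $0$, and OR outputs a pure $1$ if either input is a pure $1$. Define PURIFY by the two outputs $\ramp{y}{1/5}{2/5}$ and $\ramp{y}{3/5}{4/5}$. At least one of them is pure, and both copy a pure input.

\emph{PPAD-hardness.} These gates implement any instance of \textsc{Pure-Circuit}, with trees of COPY gates to bound the fan-out. We decode pure variables as bits and all others as $\bot$. Lemma~\ref{lem:sim} then gives PPAD-hardness for all $d>m$.

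\emph{PPA-hardness: the circuit.} Let $d-m$ be odd, so that $p$ is even. Take $\Psi$ from Lemma~\ref{lem:field}. With $\varphi=\pi\theta/3$, define
\[
v(\theta)=(\cos\varphi,\sin\varphi),\quad v^\perp(\theta)=(-\sin\varphi,\cos\varphi),\quad
Q(\theta)=\cos\varphi\cdot v(\theta)=\tfrac12(1+\cos2\varphi,\ \sin2\varphi).
\]
The map $Q$ is a bi-Lipschitz parametrization, by $\R/3\Z$, of the circle with diameter $[0,e_1]$. Let
\[
f(y,\theta)=\Psi_\theta(y,\theta)\,v^\perp(\theta)+Q(\theta).
\]
Both $\Psi_\theta$ and $v^\perp$ change sign at the seam, so their product does not. Hence $f$ and $\Psi_1,\ldots,\Psi_\ell$ are Lipschitz on $[0,1]^\ell\times\R/3\Z$, with an absolute constant. Also $\|f\|<3$.

Let $\tau$ be the reciprocal of a large constant integer, and let $\eta=\tau^2$. The circuit has variables $y_1,\ldots,y_\ell$, a twist node, and the following four parts.
\begin{enumerate}
\item \textbf{Reading.} For each of the $\ell+2$ numbers $z\in\{y_1,\ldots,y_\ell,q_1,q_2\}$, compute $\ramp{z}{j\tau}{(j+1)\tau}$ for all integers $-1/\tau\le j<1/\tau$. For each $z$, all but at most one of these comparisons are pure and correct.

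\item \textbf{Sampling.} Feed each comparison into a binary tree of PURIFY gates with $2\ell+5$ leaves. A pure root is copied to all leaves, and any root gives at most one impure leaf. Sample number $h$ consists of the $h$-th leaves of all trees. Call a sample \emph{good} if all its entries are pure. At most $\ell+2$ samples are not good, so the good ones are a strict majority. In a good sample, counting ones determines each $z$ up to $\tau$.

\item \textbf{Evaluation.} Apply the following Boolean circuit to each sample. It computes the estimates $\tilde y\in[0,1]^\ell$ and $(\tilde q_1,\tilde q_2)$. From a fixed table, it picks a rational $\tilde\theta$ for which $Q(\tilde\theta)$ is within $\tau$ of a point of the circle nearest to $(\tilde q_1,\tilde q_2)$. It computes $\tilde f$ within $\tau$ of $f(\tilde y,\tilde\theta)$. It outputs the bits $\mathbf 1\{\Psi_k(\tilde y,\tilde\theta)>0\}$ for $k\le\ell$, and the bits $\mathbf 1\{\tilde f_k>j\tau\}$ for $k=1,2$ and $-3/\tau\le j<3/\tau$.

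\item \textbf{Feedback.} For each output bit, take the majority over the samples, using a sorting network of AND and OR gates. The majority for $\Psi_k$ is the variable $y_k$ itself. Let $\hat f_k$ be $-3$ plus $\tau$ times the sum of the majorities for $\tilde f_k$. The rule of the twist node is
\begin{equation}\label{eq:rule}
u\approx(\hat f_1,\ \hat f_2,\ Jq'),
\end{equation}
where a prime denotes the last $p-2$ coordinates and $J$ is a skew-symmetric signed permutation matrix. Such a $J$ exists because $p-2$ is even. For $p=2$ this part is empty.
\end{enumerate}
The circuit has polynomial size. With COPY gates for fan-out, the family is bounded.

If all good samples agree on a bit, then its majority is pure and has that value. To see this for the value $1$, evaluate the sorting network with all other inputs set to $0$. By induction, every wire that then carries $1$ is a pure $1$ in the $\eta$-solution. The case of the value $0$ is symmetric.

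\emph{PPA-hardness: correctness.} Consider an $\eta$-solution. The vector $q'$ is a multiple of $u'$, so $Jq'$ is orthogonal to $u'$. By \eqref{eq:rule},
\[
\|u'\|^2+\|q'\|^2=\|u'-Jq'\|^2\le\eta^2 .
\]
The output $q$ always lies on the sphere with diameter $[0,e_1]$. Hence $(q_1,q_2)$ is within $\eta$ of the circle traced by $Q$.

We now choose $\theta$. If $\|u\|\ge\tau$, choose it so that $v(\theta)$ is parallel to $(u_1,u_2)$, and note that $\|u'\|\le\tau\|u\|$. If $\|u\|<\tau$, choose it so that $Q(\theta)$ is nearest to $(q_1,q_2)$. In both cases,
\begin{equation}\label{eq:theta}
(q_1,q_2)=Q(\theta)+O(\tau),\qquad |\langle(u_1,u_2),v^\perp(\theta)\rangle|\le\tau .
\end{equation}
In every good sample, $\tilde\theta$ is therefore within $O(\tau)$ of $\theta$ in $\R/3\Z$. The values computed from that sample are within $O(\tau)$ of $\Psi_k(y,\theta)$ and $f(y,\theta)$.

Take $\tau$ small enough. If $\Psi_k(y,\theta)>\gamma$, all good samples output $1$, so $y_k\ge1-\eta\ge1-\gamma$. Likewise, $\Psi_k(y,\theta)<-\gamma$ gives $y_k\le\gamma$. For all but $O(1)$ thresholds $j\tau$, the good samples agree with the true comparison of $f_k(y,\theta)$ with $j\tau$. Hence $\hat f=f(y,\theta)+O(\tau)$. By \eqref{eq:rule} and \eqref{eq:theta},
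\[
|\Psi_\theta(y,\theta)|=|\langle f(y,\theta),v^\perp(\theta)\rangle|=O(\tau)\le\gamma .
\]
So \eqref{eq:sol} holds. By Lemma~\ref{lem:field}, rounding $y_1,\ldots,y_n$ solves the instance of \textsc{Lonely}. Together with Lemma~\ref{lem:sim}, this proves PPA-hardness on games with properties 1 and 2.

\emph{Property 3.} Lemma~\ref{lem:field} also gives $|\theta|\le\gamma$. So $\|f(y,\theta)\|\ge\cos\varphi>0.9$, and hence $\|u\|\ge1/2$. The PPAD-hard circuits have no twist node. In both reductions, Lemma~\ref{lem:sim} therefore bounds all parameters of every $\delta^4$-equilibrium by $C/\delta$. For $0<\varepsilon'\le\delta^4$, the set of $\varepsilon'$-equilibria is thus bounded. It is nonempty by Theorem~\ref{thm:exist}, and it is closed because each regret is a supremum of continuous functions. These nested compact sets have a common point, which is an exact equilibrium. \qed

\end{document}
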